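# On the Limits of Low CP Rank in Tensor Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known regret bounds for tensor bandits with a low multi-linear rank grow exponentially in the tensor order $N$. Shi, Shen and Sidiropoulos asked whether a low-rank canonical polyadic decomposition (CPD), which has only $Ndr$ parameters, removes this growth. This work shows that it does not, even when the CPD is unique, every matricization is well conditioned, and the horizon $T$ is arbitrarily long. For $N\ge4$ and the Frobenius unit ball as the action set, every policy has regret at least of order $(r/\mathrm{poly}(N))^{(N+1)/2}\sqrt T$. For each fixed $N\ge7$, a matching algorithm shows that the long-horizon minimax regret is $\tilde\Theta((r^{(N+1)/2}+dr)\sqrt T)$. The lower bound rests on an algebraic result: every concise tensor of order $N\geq 4$ and rank $s$ is a direct summand of a concise tensor of minimal border rank $O(N^5s)$. The obstruction is CP degeneracy. If the rank-one terms are assumed bounded, the regret drops to $O(Ndr\sqrt T)$ at long horizons.

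## I. Introduction

In tensor bandits, the mean reward is the inner product of an action tensor with an unknown system tensor. For an order-$N$ system with mode length $d$ and multi-linear rank $(r,\dots,r)$, the TOFU algorithm of [1] has a leading regret term of $\tilde O(d^2r^{N-2}\sqrt T)$. This guarantee assumes that the positive singular values of the matricizations are at least some $\omega>0$. The same work proves a lower bound of $\Omega(r^N\sqrt T)$, which reflects the $r^N$ entries of the Tucker core. It closes by suggesting that a low-rank CPD might eliminate the exponential dependency on $N$.

There are good reasons to expect this. A CPD has no core. The exponential lower bound of [1] uses a signal that vanishes as $T$ grows, which a fixed $\omega$ excludes. Moreover, a tensor of CP rank $r$ whose matricizations all have rank $r$ has a unique decomposition. One would therefore expect a short exploration phase to locate the tensor, after which only $Ndr$ directions matter.

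This work shows that the expectation fails, and determines how much a CPD does help. The contributions are as follows.

- **A lower bound.** With CP rank $r$, multi-linear rank $(r,\dots,r)$ and $\omega=1/(3\sqrt{Nr})$, the coefficient of $\sqrt T$ remains exponential in $N$ at all long horizons.
- **A construction.** Every concise tensor of order at least four is a direct summand of a concise tensor of minimal border rank, with polynomial overhead. This makes it possible to hide an arbitrary tensor of rank $r/\mathrm{poly}(N)$ inside one fixed, well-conditioned system.
- **Upper bounds.** The lower bound is tight up to logarithms for each fixed $N\ge7$. Bounding the individual rank-one terms restores a polynomial coefficient.

Table I summarizes the results, and Appendix A discusses related works.

**Table I. Coefficient of $\sqrt T$ at long horizons, for fixed $N$**

| System tensor | Result | Coefficient |
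|---|---|---|
| Multi-linear rank $r$ | TOFU [1] | $\tilde O(d^2r^{N-2})$ |
| CP rank $r$, $N\ge4$ | Theorem 2 | $\Omega(r^{(N+1)/2}+dr)$ |
| CP rank $r$, $N\ge7$ | Theorem 3 | $\tilde O(r^{(N+1)/2}+dr)$ |
| CP rank $r$, $4\le N\le6$ | Theorem 3 | $\tilde O(r^{N/2+1}+dr)$ |
| CP rank $r$, bounded terms | Theorem 4 | $O(Ndr)$ |

The last four rows concern the unit ball.

## II. Problem Formulation

### A. Preliminaries on Tensors

Tensors are real, and are identified with multi-linear forms when convenient. The mode-$n$ matricization of $\mathcal X$ is $\mathcal M_n(\mathcal X)$, and its Gram matrix is $G_n(\mathcal X)=\mathcal M_n(\mathcal X)\mathcal M_n(\mathcal X)^\top$. A tensor is *concise* if all its Gram matrices are invertible. The direct sum $\mathcal Y\oplus\mathcal W$ is the block-diagonal tensor with blocks $\mathcal Y$ and $\mathcal W$.

The *CP rank* of $\mathcal X$ is the least number of rank-one tensors that sum to $\mathcal X$. Its *border rank* is the least $r$ such that it is a limit of real tensors of CP rank at most $r$. Both are unchanged by invertible mode products. A concise tensor of size $(r,\dots,r)$ has border rank at least $r$, and has *minimal border rank* if equality holds.

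The notation $\tilde O$ and $\tilde\Theta$ in the new results hides powers of $\log r$ and constants depending only on $N$.

### B. Tensor Bandits

The setting is that of the lower bound in [1]. At step $t\in[T]$, the player chooses a tensor $\mathcal A_t$ of size $(d,\dots,d)$ with $\|\mathcal A_t\|_F\le1$. She observes $\langle\mathcal A_t,\mathcal X\rangle+\varepsilon_t$, where the $\varepsilon_t$ are independent standard Gaussians. The regret is
$$R(T)=\sum_{t\in[T]}\big(\|\mathcal X\|_F-\langle\mathcal A_t,\mathcal X\rangle\big).$$

### C. The Low-rank Structure

Throughout, $N\ge4$, $d\ge r\ge2$ and $\omega>0$.

**Assumption 1.** The tensor $\mathcal X$ has CP rank at most $r$, satisfies $\frac12\le\|\mathcal X\|_F\le1$, and the $r$-th singular value of every $\mathcal M_n(\mathcal X)$ is at least $\omega$.

Let $\mathfrak C$ be the set of these tensors, and let $R^*(T)$ be the minimax expected regret over $\mathfrak C$.

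Every member of $\mathfrak C$ satisfies Assumptions 1 and 3 of [1]. It is at distance at least $\omega$ from all tensors of smaller rank, so none of its terms can be hidden by making it small. Its factor matrices have full column rank, so its rank-one terms are unique up to order [3]. Note that $\mathfrak C$ is empty if $\omega>1/\sqrt r$.

## III. The Hard Instances

The goal is a well-conditioned tensor $\mathcal X_0$ that can be perturbed in exponentially many orthogonal directions without leaving the closure of $\mathfrak C$. It is built in two steps.

### A. Step A: A Tensor with a Free Corner

Fix $k\ge1$. Give mode $n$ the coordinates $(a_n,\boldsymbol b_n,\boldsymbol c_n)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$, and define, with cyclic indices,
$$\mathcal Y_0=\sum_{n\in[N]}\langle\boldsymbol b_n,\boldsymbol c_{n+1}\rangle\prod_{l\ne n,n+1}a_l .$$
The *corner* is the block of $k^N$ entries whose indices are all $\boldsymbol b$-coordinates. Let $\mathcal Z$ be supported on the corner.

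Each of the $Nk$ nonzero entries of $\mathcal Y_0$ equals one, and is the only nonzero entry of $\mathcal Y_0+\mathcal Z$ in every fiber through it. Every coordinate of every mode is used by such an entry. Hence
$$G_n(\mathcal Y_0+\mathcal Z)\succeq I\quad\text{for all }n.\tag{1}$$

Let $\mathcal I$ be the diagonal tensor with $k$ ones on the corner. For invertible matrices $F_n$, the substitutions $\boldsymbol b_n\mapsto F_n\boldsymbol b_n$ and $\boldsymbol c_{n+1}\mapsto F_n^{-\top}\boldsymbol c_{n+1}$ fix $\mathcal Y_0$. They turn $\mathcal I$ into the CPD with factor matrices $F_n^\top$. Thus, whenever $\mathcal Z$ has CP rank at most $k$, the tensor $\mathcal Y_0+\mathcal Z$ is a limit of invertible mode products of the single tensor $\mathcal Y_0+\mathcal I$.

### B. Step B: Closing the Gap Between Rank and Size

The tensor $\mathcal Y_0+\mathcal I$ is a sum of $(N+1)k$ rank-one terms, but its modes have length only $2k+1$. Assumption 1 requires the CP rank to equal the rank of each matricization. The next theorem removes any such gap by adding a direct summand.

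**Theorem 1.** *There is an absolute integer constant $C_0$ with the following property. Let $\mathcal Y$ be a concise tensor of order $N\ge4$ and CP rank at most $s$, and let $r\ge C_0N^5s$. Then there is a concise tensor $\mathcal W$ such that $\mathcal Y\oplus\mathcal W$ has size $(r,\dots,r)$ and border rank $r$. It can be chosen with $\|\mathcal W\|_F=1$ and $G_n(\mathcal W)\succeq I/(2Nr)$ for all $n$.*

The proof is in Appendix B. Now set
$$k=\big\lfloor r/(2C_0N^6)\big\rfloor,\tag{2}$$
and assume $k\ge1$. Apply Theorem 1 to $\mathcal Y=\mathcal Y_0+\mathcal I$, and define
$$\mathcal X_0=\frac{\mathcal Y_0}{2\sqrt{Nk}}\oplus\frac{\mathcal W}{2},$$
padded with zeros to size $(d,\dots,d)$.

**Corollary 1.** *Let $\omega\le1/(3\sqrt{Nr})$. If $\mathcal Z$ is supported on the corner, has CP rank at most $k$, and satisfies $\|\mathcal Z\|_F\le\frac12$, then $\mathcal X_0+\mathcal Z$ lies in the closure of $\mathfrak C$.*

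*Proof.* The substitutions of Step A act on the first summand only, and each summand can be rescaled separately. So $\mathcal X_0+\mathcal Z$ has border rank at most $r$. Its squared norm lies in $[\frac12,\frac34]$. By (1) and Theorem 1, the $r$-th singular value of each matricization is at least $1/\sqrt{8Nr}>\omega$. Therefore all sufficiently close tensors of CP rank at most $r$ belong to $\mathfrak C$. ∎

## IV. Theoretical Analysis

The main result is the following lower bound.

**Theorem 2.** *Let $k\ge1$ be given by (2), and let $\omega\le1/(3\sqrt{Nr})$. For every $T\ge16\max\{k^{N+1},(d-r)^2r^2\}$,*
$$R^*(T)\ge\frac1{512}\max\big\{k^{(N+1)/2},\,(d-r)r\big\}\sqrt T .$$

For fixed $N$, this is $\Omega((r^{(N+1)/2}+dr)\sqrt T)$. The first term holds even if the player is given $\mathcal X_0$, which is within $O(T^{-1/4})$ of the system tensor. It is therefore not a cost of finding an initial estimate.

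Because the overhead in Theorem 1 is polynomial, $N$ may also grow.

**Corollary 2.** *Let $d=r=8C_0N^6$ and $\omega=1/(3\sqrt{Nr})$. Then $R^*(T)\ge2^{N-8}\sqrt T$ for all $T\ge4^{N+3}$. In particular, for any fixed $\beta<\frac12$, Assumption 1 admits no regret guarantee of the form*
$$\mathrm{poly}(N,d,r,\omega^{-1},\log T)\sqrt T+2^{\mathrm{poly}(N,d,r,\omega^{-1})}\,T^{\beta}.$$

*Proof.* The first claim is Theorem 2 with $k=4$. For the second, take $T=2^{\mathrm{poly}(N)}\ge 4^{N+3}$ so large that the last term is at most $\sqrt T$. The guarantee becomes $\mathrm{poly}(N)\sqrt T$, which contradicts the first claim for large $N$. ∎

This answers the question of [1] negatively, even allowing an exponentially large $T^{2/5}$ term like that of TOFU. The next result shows that the exponent $(N+1)/2$ is correct.

**Theorem 3.** *Let $\Psi=r^{(N+1)/2}$ if $N\ge7$, and $\Psi=r^{N/2+1}$ if $4\le N\le6$. Then*
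$$R^*(T)\le\tilde O(\Psi+dr)\sqrt T+C_1T^{2/5},$$
*where $C_1$ depends only on $N,d,r,\omega$.*

Thus, for $N\ge7$ and the parameters of Theorem 2, both the lower and the upper limit of $R^*(T)/\sqrt T$ are $\tilde\Theta(r^{(N+1)/2}+dr)$. Compared with the $r^N$ of a Tucker core, a CPD roughly halves the exponent.

The last result identifies an assumption under which the suggestion of [1] does hold.

**Theorem 4.** *Suppose in addition that each of the $r$ rank-one terms of $\mathcal X$ has norm at most a known constant $B$. Then the minimax regret is at most $O(Ndr)\sqrt T+C_2T^{2/5}$. The constant in $O(\cdot)$ is absolute, and $C_2$ depends only on $N,d,r,\omega,B$.*

Hence the exponential lower bound is caused by terms that grow with $T$ and nearly cancel, the phenomenon known as CP degeneracy [4].

## V. Conclusions

Under the conditioning assumption used for Tucker models, a low CP rank does not make the regret of tensor bandits polynomial in the order. On the unit ball, the optimal long-horizon coefficient is $r^{(N+1)/2}+dr$ up to logarithms for each $N\ge7$. Uniqueness of the CPD is not enough to obtain a regret proportional to the number of parameters, whereas a bound on its terms is.

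## Appendix A. Related Works

**Tensor bandits.** The Tucker model was introduced to bandits in [5] and extended to general actions in [1]. Later works treat other regularizers and link functions [6], and unknown links with randomly drawn candidate sets [7]. A CPD-based algorithm for a different setting appears in [8]. The bound $\Omega(dr\sqrt T)$ for matrices is from [9]. A bound of $\Omega(\sqrt{d^NT})$ for polynomial rewards is in [10], with rank-one actions and no lower limit on the signal strength. CP degeneracy in regression is studied in [11]. To our knowledge, no earlier regret lower bound under Assumption 1 exceeds the parameter count.

**Border rank.** Schönhage [12] showed that border rank is not additive under direct sums, and [13] gives specific higher-order examples. Buczyński observed that every tensor is a *restriction* of a tensor of minimal border rank, and this is developed in [14]. Theorem 1 strengthens restriction to direct summand, which is what allows Step A to act on $\mathcal Y$ alone. It is also shown in [14] that the variety of border rank at most $r$ is smooth at concise points for $r\le3$, and mildly singular for $r=4$, at every order. In contrast, Section III gives a concise point whose Zariski tangent space has dimension at least $k^N$.

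**Borrowed techniques.** Lemmas 1 and 2 use the residue duality behind Reed–Muller codes and Cayley–Bacharach theorems [17]. The tensor $\mathcal W$ in Lemma 3 has the shape of the wild tensors of [15], [16]. Lemma 4 uses a potential argument in the style of tensor scaling [18]. Lemma 5 adapts the lower bounds for sparse linear bandits [2, Ch. 24] and adaptive sensing [19]. The upper bound uses the tail blocks of [1] and noisy matrix–vector products as in [10]. Lemma 8 is a quantitative form of an observation of Flanders [20]. Covering bounds like the one in Lemma 6 appear in [22].

## Appendix B. The Direct Summand: Proof of Theorem 1

Give $\mathbb R^s$ the entrywise product, with unit $\mathbf 1$, and let $\operatorname{tr}$ be the sum of the entries. Write $\mathcal Y$ as a sum of $s$ rank-one terms. By conciseness, its $n$-th factor matrix has full row rank, so mode $n$ can be identified with the row space $E_n\subseteq\mathbb R^s$. Then
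$$\mathcal Y(e_1,\dots,e_N)=\operatorname{tr}(e_1\cdots e_N),\qquad e_n\in E_n .$$
A product of subspaces of an algebra means the span of the products of their elements.

A *splitting system* for $\mathcal Y$ consists of:

- a real algebra $\mathsf A$ that is a finite product of copies of $\mathbb R$ and $\mathbb C$;
- a linear functional $\ell$ on $\mathsf A$ such that the form $(f,f')\mapsto\ell(ff')$ is nondegenerate;
- subspaces $V_n\subseteq\mathsf A$ and linear surjections $\pi_n:V_n\to E_n$, with kernels $C_n$.

With $C_{-n}=\prod_{l\ne n}C_l$, the following must hold.

- **(S1)** $\ell(f_1\cdots f_N)=\mathcal Y(\pi_1f_1,\dots,\pi_Nf_N)$ for all $f_n\in V_n$.
- **(S2)** $\dim V_n+\dim C_{-n}\ge\dim\mathsf A$ for all $n$.
- **(S3)** Every $C_n$ contains an invertible element.

By (S1), $V_n$ is orthogonal to $C_{-n}$ under the form. By (S2), it is the whole orthogonal complement.

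**Lemma 1.** *There is a splitting system with $\dim\mathsf A=O(N^4s)$.*

*Proof.* Put $p=N-1\ge3$, $w=4N+10$ and $v=2w$.

*Step 1: a pattern containing all the $E_n$.* Choose integers $\gamma_1<\dots<\gamma_N$ in $[4,w-3]$, no two consecutive, with $\sum_n\gamma_n\equiv-1\pmod v$. To see that this is possible, start from $4,6,\dots,2N+2$ and move the points to the right end by unit steps, largest first. This takes $N(2N+5)\ge v$ steps, so the sum visits every residue.

For $0\le j<w$, set $P_j=E_n$ if $j=\gamma_n$, set $P_2=\mathbb R\mathbf 1$, and set $P_j=\mathbb R^s$ otherwise. Call the indices of the last kind *full*. Complete the pattern by $P_{v-1-j}=P_j^\perp$.

The indices $0,1,w-2,w-1$ are full, and so is at least one of any two consecutive indices in $[0,w-1]$. Hence every $\rho\in[0,v-2]$ is a sum of two full indices. Every $\rho\in[0,v-1]$ is a sum of three, since $v-1=1+2(w-1)$. Also, $P_2P_{v-3}=\mathbf 1^\perp$.

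*Step 2: a self-dual sequence of subspaces.* Let
$$u=\kappa v,\qquad c=3u-1,\qquad a_n=2u-v+\gamma_n,\qquad 2m=\sum_na_n-c .$$
Here $2m/v=(2N-3)\kappa-N+(1+\sum_n\gamma_n)/v$ is an integer. Choose $\kappa\in\{15,16\}$ to make it even, so that $v$ divides $m$. We have $2m/v\ge(2N-3)\kappa-p$ and $(2N-7)\kappa\ge5p$. Together with $a_n<2u$, this gives
$$2u+2pv\le m\le Nu=O(N^2).\tag{3}$$
Define subspaces of $\mathbb R^s$ by
$$D_j=\begin{cases}
0,&j<0,\\
\mathbb R\mathbf 1\text{ if }v\mid j,\text{ and }0\text{ otherwise},&0\le j<u,\\
P_{j\bmod v},&u\le j<2u,\\
\mathbf 1^\perp\text{ if }v\mid j+1,\text{ and }\mathbb R^s\text{ otherwise},&2u\le j<3u,\\
\mathbb R^s,&j\ge3u.
\end{cases}$$
Then $D_{a_n}=E_n$ and $D_{c-j}=D_j^\perp$. Two more properties are needed.

**(a)** *If $j_1+\dots+j_N$ is at most $c$ and congruent to $-1$ modulo $v$, then $\operatorname{tr}$ vanishes on $D_{j_1}\cdots D_{j_N}$.*

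We may assume that all factors are nonzero. Indices below $u$ are then nonnegative multiples of $v$, and their spaces are $\mathbb R\mathbf 1$. There is at least one other index by the congruence, and there are at most two because $c<3u$. If there is one, its space is $P_{v-1}=0$ or $\mathbf 1^\perp$. If there are two, both are below $2u$, and their spaces are $P_\rho$ and $P_\rho^\perp$ for some $\rho$. In each case the trace vanishes.

**(b)** *If $0\le j\le2p(u-v)$, then $D_j$ is contained in the sum of the products $D_{j_1}\cdots D_{j_p}$ with $\sum_lj_l=j$ and $0\le j_l<2u-v$.*

Write $j=\alpha v+\rho$ with $0\le\rho<v$, and let $i=\min\{3,\lfloor j/u\rfloor\}$. Since $i\kappa\le\alpha\le p(2\kappa-2)$, we can write $\alpha=\sum_l\alpha_l$ with $0\le\alpha_l\le2\kappa-2$ for all $l$, and $\alpha_l\ge\kappa$ for $l\le i$.

For $l>i$, take $j_l=\alpha_lv$, so that $\mathbf 1\in D_{j_l}$. This settles the case $i=0$, where either $\rho=0$ or $D_j=0$. For $l\le i$, take $j_l=\alpha_lv+\rho_l$ with nonnegative $\rho_l$ summing to $\rho$, so that $D_{j_l}=P_{\rho_l}$. By Step 1, the $\rho_l$ can be chosen so that $P_{\rho_1}\cdots P_{\rho_i}=D_j$.

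*Step 3: the algebra.* In $\mathbb R^s[y,z]/(y^{m+1}-y,\ z^{m+1}-z)$, let $\mathsf A$ be the ideal of elements with zero constant term. It is spanned over $\mathbb R^s$ by the monomials $y^iz^j$ with $0\le i,j\le m$ and $(i,j)\ne(0,0)$. So $\dim\mathsf A=O(N^4s)$. It is an algebra with unit
$$\iota=y^m+z^m-y^mz^m .$$
Its complexification is the algebra of functions on $[s]\times(\Omega^2\setminus\{(0,0)\})$, where $\Omega$ consists of $0$ and the $m$-th roots of unity. Hence $\mathsf A$ is a product of copies of $\mathbb R$ and $\mathbb C$.

Let $\ell(f)$ be minus the trace of the coefficient of $y^mz^m$ in the reduced form of $f$. For a univariate polynomial of degree at most $m$, the coefficient of $y^m$ equals $m^{-1}\sum_{\zeta^m=1}f(\zeta)-f(0)$. So $\ell$ puts a nonzero weight on every point, and its form is nondegenerate.

Define
$$\bar V_n=\bigoplus_{i,j\ge0}D_{a_n-i-j}\,y^iz^j,\qquad V_n=\iota\bar V_n,\qquad\pi_n(\iota f)=f(0,0)\in E_n .$$
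Note that $\iota f=f-f(0,0)+\iota f(0,0)$. Since $a_n<m$, the map $f\mapsto\iota f$ is injective on $\bar V_n$, so $\pi_n$ is well defined. Its kernel $C_n$ is the part of $\bar V_n$ with zero constant term.

*Step 4: verification.* For (S1), let $f=f_1\cdots f_N$ with $f_n\in\bar V_n$. The monomials that reduce to $y^mz^m$ are $y^{im}z^{jm}$ with $i,j\ge1$. Before reduction, the coefficient of such a monomial lies in a sum of products $D_{j_1}\cdots D_{j_N}$ with index sum $c-(i+j-2)m$. Its trace is zero by (a). Therefore
$$\ell(\iota f)=\ell\big(\iota f(0,0)\big)=\operatorname{tr}f(0,0),$$
which is (S1).

For (S3), the element $y^{a_n}+2z^{a_n}\in C_n$ has no zero on $\Omega^2\setminus\{(0,0)\}$.

For (S2), let $\sigma=\sum_{l\ne n}a_l=2m+c-a_n$. We claim that
$$D_{\sigma-i-j}\,y^iz^j\subseteq C_{-n}\quad\text{for all }i,j\ge0\text{ with }i+j\ge1.\tag{4}$$

Suppose first that $i+j\ge2pv$. Then $\sigma-i-j\le2p(u-v)$, so either the space is zero or (b) applies. For each product in (b), label the factors by $l\ne n$. The numbers $a_l-j_l$ are positive and sum to $i+j$. Split $y^iz^j$ into monomials of these degrees. The $l$-th monomial times $D_{j_l}$ lies in $C_l$, which proves (4) in this case.

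If $i+j<2pv$, assume by symmetry that $i\ge1$. Then $y^iz^j=y^{i+m}z^j$, to which the first case applies. By (3), $\sigma-i-j-m>c$, so the coefficient space obtained is all of $\mathbb R^s$. This proves (4).

By (4) and $D_{c-j}=D_j^\perp$, the codimension of $C_{-n}$ in $\mathsf A$ is at most
$$\sum_{0\le i,j\le m}\dim D_{c-\sigma+i+j}=\sum_{0\le i,j\le m}\dim D_{a_n-(m-i)-(m-j)}=\dim V_n .$$
This is (S2). ∎

The copies of $\mathbb C$ must be removed to obtain a real CPD.

**Lemma 2.** *A splitting system of dimension $b$ yields one with $\mathsf A=\mathbb R^{r_0}$, where $r_0=(2N-1)b+2$.*

*Proof.* Write the given algebra as $\mathbb R[t]/(g)$, with $g$ squarefree of degree $b$. Choose $h$ of degree $r_0$ with distinct real roots, none of them a root of $g$. For $\deg f\le2Nb=\deg(gh)-2$, the residues of $f/(gh)$ sum to zero. That is,
$$\tilde\ell(f):=\sum_{h(x)=0}\frac{f(x)}{g(x)h'(x)}=-\sum_{g(x)=0}\frac{f(x)}{g'(x)h(x)}=:\ell'(f\bmod g).$$
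Both $\ell$ and $\ell'$ give nondegenerate forms, so $\ell(\cdot)=\ell'(\theta\,\cdot)$ for an invertible $\theta$. After multiplying $V_1$ by $\theta$ and adjusting $\pi_1$ accordingly, we may assume $\ell=\ell'$.

Let $\tilde V_n$ and $\tilde C_n$ be the polynomials of degree at most $2b$ whose classes modulo $g$ lie in $V_n$ and $C_n$, respectively. Map them into $\mathbb R^{r_0}$ by evaluation at the roots of $h$. This map is injective in degrees up to $2(N-1)b$. The display gives (S1) for $\tilde\ell$, and $g\in\tilde C_n$ gives (S3).

We claim that a product of $j$ of the spaces $\tilde C_l$ contains $g\,\mathbb R[t]_{\le(2j-1)b}$. This is clear for $j=1$. Assume it for $j$. By (S3) for the given system, the product also contains some $q$ coprime to $g$, of degree at most $2jb$. Any $f$ of degree at most $(2j+1)b$ can be written as $q\phi+g\psi$ with $\deg\phi<b$ and $\deg\psi\le2jb$. Then $gf=q\cdot g\phi+g^2\psi$ lies in the product with one more factor, which proves the claim.

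The space $\tilde C_{-n}$ also maps onto $C_{-n}$ modulo $g$. Therefore
$$\dim\tilde C_{-n}+\dim\tilde V_n\ge\big[(2N-3)b+1+\dim C_{-n}\big]+\big[b+1+\dim V_n\big]\ge r_0,$$
which is (S2). ∎

**Lemma 3.** *If there is a splitting system with $\mathsf A=\mathbb R^{r_0}$, then $\mathcal Y\oplus\mathcal W$ has size $(r_0,\dots,r_0)$ and border rank $r_0$ for some concise $\mathcal W$.*

*Proof.* The form $\ell(f_1\cdots f_N)$ has CP rank at most $r_0$. Choose complements $V_n=E_n'\oplus C_n$ and $\mathsf A=V_n\oplus Q_n$. Substitute
$$f_n=e_n+\epsilon^{-1}c_n+\epsilon^{N-1}q_n,\qquad e_n\in E_n',\quad c_n\in C_n,\quad q_n\in Q_n .$$
By (S1), the terms without any $q_n$ sum to $\mathcal Y(\pi_1e_1,\dots,\pi_Ne_N)$. Every other term carries a positive power of $\epsilon$, unless it consists of one $q_n$ and $N-1$ factors $c_l$. The limit as $\epsilon\to0$ is thus $\mathcal Y\oplus\mathcal W$, where
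$$\mathcal W(c_1+q_1,\dots,c_N+q_N)=\sum_n\ell\Big(q_n\prod_{l\ne n}c_l\Big).$$

To prove conciseness, suppose that $\mathcal W$ vanishes whenever its $n$-th argument is $c_n+q_n$. Taking the other arguments in the spaces $C_l$ shows that $q_n$ is orthogonal to $C_{-n}$. So $q_n\in V_n\cap Q_n=0$.

Next fix $n'\ne n$, and let $\theta$ be a product of invertible elements of $C_l$ over $l\ne n,n'$. Then $\ell(c_n\theta f)=0$ for $f\in Q_{n'}$ by the supposition, and for $f\in V_{n'}$ by (S1). Hence $c_n\theta=0$, and so $c_n=0$. ∎

**Lemma 4.** *Let $\mathcal W$ be concise, with mode lengths summing to $L$. Invertible mode products bring it to a tensor of norm one with $G_n\succeq I/(2L)$ for all $n$.*

*Proof.* Let $\Phi=L\log\|\mathcal W\|_F^2-\sum_n\log\det G_n$. It is nonnegative, since no eigenvalue of $G_n$ exceeds $\|\mathcal W\|_F^2$.

If some $G_n$ has an eigenvalue below $\|\mathcal W\|_F^2/(2L)$, stretch mode $n$ by $\sqrt2$ along a corresponding eigenvector. The squared norm grows by a factor below $1+1/(2L)$, the determinant of $G_n$ doubles, and the other Gram matrices increase in the semidefinite order. So $\Phi$ drops by at least $\log2-\frac12>0$. The process therefore stops, and normalizing finishes the proof. ∎

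*Proof of Theorem 1.* Lemmas 1–3 give $\mathcal W$ for some $r_0\le C_0N^5s$. Add a diagonal tensor with $r-r_0$ ones to $\mathcal W$ as a direct summand. Then apply Lemma 4, where $L\le Nr$. ∎

## Appendix C. Lower Bound Analysis: Proof of Theorem 2

**Lemma 5.** *Let $I_1,\dots,I_J$ be disjoint sets of $K$ tensor positions each, on which a tensor $\mathcal X_0$ vanishes. Put $\delta=(K/T)^{1/4}$. Suppose that the closure of $\mathfrak C$ contains every tensor $\mathcal X_0+\delta\sum_i\mathcal E_i$, where each $\mathcal E_i$ is either zero or a one-hot tensor in $I_i$. Then $R^*(T)\ge J\sqrt{KT}/512$.*

*Proof.* Fix a policy. The relative entropy between the histories under $\mathcal X$ and $\mathcal X'$ is
$$\frac12\,\mathbb E_{\mathcal X}\sum_t\langle\mathcal A_t,\mathcal X-\mathcal X'\rangle^2 .$$
In particular, the expected regret is continuous in $\mathcal X$, so it suffices to find a hard instance in the closure of $\mathfrak C$.

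Let $\bar{\mathcal X}=\mathcal X/\|\mathcal X\|_F$. Since $\|\mathcal X\|_F\ge\frac12$ and $\|\mathcal A_t\|_F\le1$,
$$R(T)\ge\frac14\sum_t\|\mathcal A_t-\bar{\mathcal X}\|_F^2\ge\frac14\sum_iL_i,\qquad L_i:=\sum_t\sum_{h\in I_i}(\mathcal A_{t,h}-\bar{\mathcal X}_h)^2 .$$

Draw the $\mathcal E_i$ independently. Each is zero with probability $\frac12$, and otherwise has a uniform position in $I_i$. Fix $i$ and condition on the other blocks. Let $\mathbb P_0$ and $\mathbb P_h$ be the laws of the history when $\mathcal E_i$ is zero and when it is at $h$. Put
$$S_h=\sum_t\mathcal A_{t,h}^2,\qquad\Delta=\sqrt{KT}=T\delta^2=K/\delta^2 .$$

If $\mathbb E_0L_i=\sum_{h\in I_i}\mathbb E_0S_h$ is at least $\Delta/64$, the conditional mean of $L_i$ is at least $\Delta/128$.

Otherwise, the average over $h$ of $D(\mathbb P_0\|\mathbb P_h)=\delta^2\,\mathbb E_0S_h/2$ is below $1/128$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/16$. By Markov's inequality, the average of $\mathbb P_0(S_h>\Delta/4)$ is also at most $1/16$. So the average of $\mathbb P_h(S_h\le\Delta/4)$ is at least $7/8$. Under $\mathbb P_h$ we have $\bar{\mathcal X}_h\ge\delta$, and on this event
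$$L_i\ge\big(\delta\sqrt T-\sqrt{S_h}\big)^2\ge\Delta/4 .$$
Again the conditional mean of $L_i$ is at least $\Delta/128$. Summing over $i$ proves the lemma. ∎

*Proof of Theorem 2.* For the first term, split the corner into its $J=k$ slices along mode one, each with $K=k^{N-1}$ positions. A perturbation in Lemma 5 has at most $k$ nonzero entries, so its CP rank is at most $k$. Its squared norm is at most $k\delta^2=\sqrt{k^{N+1}/T}\le\frac14$. Corollary 1 and Lemma 5 give $R^*(T)\ge k^{(N+1)/2}\sqrt T/512$.

For the second term, use the base tensor $\frac3{4\sqrt r}\sum_{j\le r}\boldsymbol e_j^{\otimes N}$. Take $K=1$ and the $J=(d-r)r$ positions $(i,j,\dots,j)$ with $j\le r<i$. The perturbations change only the first factor matrix, so the CP rank stays $r$. They add rows to the first matricization, while the nonzero rows of the other matricizations stay orthogonal and do not shrink. The $r$-th singular values therefore remain at least $3/(4\sqrt r)\ge\omega$. The squared norm lies in $[\frac9{16},\frac{13}{16}]$, so Lemma 5 applies again. ∎

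## Appendix D. Upper Bound Analysis: Proof of Theorem 3

For any tensor $\mathcal A$ and any $\sigma>0$, the player can obtain $\langle\mathcal A,\mathcal X\rangle$ plus fresh Gaussian noise of variance exactly $\sigma^2$, using at most
$$1+\|\mathcal A\|_F^2/\sigma^2\tag{5}$$
pulls. She repeats $\mathcal A/\|\mathcal A\|_F$, rescales the average, and adds independent noise if necessary.

We first estimate a tensor $\mathcal G$ of size $(r,\dots,r)$ with CP rank at most $r$ and $\|\mathcal G\|_F\le1$. Write $D=r^N$.

**Lemma 6.** *Suppose the coordinates of $\mathcal G$ in an orthonormal basis of a subspace $\mathbb L$ are observed with independent Gaussian noise of variance $\sigma^2$. Then there is an estimate with*
$$\mathbb E\|\hat{\mathcal G}-\mathcal G\|_F^2\le8\operatorname{dist}(\mathcal G,\mathbb L)^2+\tilde O(r^2\sigma^2).$$

*Proof.* The observation is $P_{\mathbb L}(\mathcal G+\sigma\Xi)$, where $\Xi$ is a standard Gaussian tensor. Let $\hat{\mathcal G}$ be a nearest tensor of border rank at most $r$. Comparing it with $\mathcal G$ gives
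$$\|\hat{\mathcal G}-\mathcal G\|_F\le2\operatorname{dist}(\mathcal G,\mathbb L)+2\sigma W,$$
where $W$ is the supremum of $\langle P_{\mathbb L}\Xi,\mathcal H\rangle$ over tensors $\mathcal H$ of CP rank at most $2r$ and norm at most one.

By Warren's theorem [21], $m\ge q$ real polynomials of degree at most $N$ in $q$ variables attain at most $(8eNm/q)^q$ sign vectors in $\{-,0,+\}^m$. The entries of $\mathcal H$ are polynomials of degree $N$ in $q=2Nr^2$ variables. Apply the theorem to their differences with all multiples of $1/D$ in $[-1,1]$. Two tensors in the unit ball with the same sign vector are within $D^{-1/2}$ in norm. This gives a $D^{-1/2}$-net of log-cardinality $\tilde O(r^2)$.

The variable $W$ is at most the maximum over the net plus $\|\Xi\|_FD^{-1/2}$. Hence $\mathbb EW^2=\tilde O(r^2)$. ∎

Taking $\mathbb L$ to be the whole space loses a factor $r$ in squared error. For $N\ge7$, the next three lemmas find a good subspace of dimension $O(D/r)$.

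Unfold $\mathcal G$ as a $D_1\times D_2$ matrix $M$, with $D_1=r^{N-4}\ge r^3$ and $D_2=r^4$. Let $H(\boldsymbol x)$ be $M^\top\boldsymbol x$, reshaped as an $r^2\times r^2$ matrix by pairing the last four modes. By the CPD, both $M$ and $H(\boldsymbol x)$ have rank at most $r$, also for complex $\boldsymbol x$. Fix $0<\tau\le1$.

**Lemma 7.** *Let $N\ge7$ and $\boldsymbol g\sim\mathcal N(0,I_{D_1})$. With $\tilde O(D/\tau^2)$ expected pulls, the player can produce a vector $\boldsymbol v$, centered and jointly Gaussian with $\boldsymbol g$, such that*
$$\mathbb E\|\boldsymbol v\|_2^2\le10D_1/r^2,\qquad\mathbb E\|M^\top(\boldsymbol g-\boldsymbol v)\|_2^2=\tilde O(r\tau^2).$$

*Proof.* Put $\alpha=\tau^2/2$, $h=\tau/2$, $K=\lceil2\alpha^{-1}\log(8r)\rceil$, and
$$S=\begin{pmatrix}0&-M\\M^\top&0\end{pmatrix},\qquad B=(1-\alpha)I+hS,\qquad F=(I-S/\tau)^{-1}.$$
The matrix $S$ is skew-symmetric with $\|S\|_2\le1$. So $\|B\|_2^2\le(1-\alpha)^2+h^2\le1-\alpha$, and $\|B^K\|_2\le1/(8r)$. Moreover, both $F$ and $I-F=-SF/\tau$ have norm at most one.

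Start from $\boldsymbol g_0=\boldsymbol g$ and run $J=\lceil\log_2r\rceil$ rounds. In round $j=0,\dots,J-1$, set $\boldsymbol z_0=(\boldsymbol g_j,0)$ and iterate
$$\boldsymbol z_{t+1}=(1-\alpha)\boldsymbol z_t+h(S\boldsymbol z_t+\boldsymbol\xi_t),\qquad 0\le t<K .$$
Here $S\boldsymbol z_t$ is measured coordinatewise, with noise $\boldsymbol\xi_t\sim\mathcal N(0,\sigma_j^2I)$ and $\sigma_j=2^{-j}/(8h\sqrt K)$. Let $\bar{\boldsymbol z}=\alpha\sum_{t<K}\boldsymbol z_t$, and let $\boldsymbol g_{j+1}$ be the first block of $\boldsymbol z_0-\bar{\boldsymbol z}$. The output is $\boldsymbol v=\boldsymbol g_J$. It is linear in $\boldsymbol g$ and the noises, which gives joint Gaussianity.

Summing the recursion over $t$ yields
$$\bar{\boldsymbol z}=F(\boldsymbol z_0+\boldsymbol\zeta),\qquad\boldsymbol\zeta=-B^K\boldsymbol z_0+h\sum_{t<K}(I-B^{K-1-t})\boldsymbol\xi_t .$$
For a random vector, define the norm $\|\boldsymbol x\|_*=\sup_{\|\boldsymbol u\|_2=1}(\mathbb E\langle\boldsymbol u,\boldsymbol x\rangle^2)^{1/2}$.

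*Length.* We claim that $\boldsymbol g_j=\boldsymbol p_j+\boldsymbol w_j$, where $\boldsymbol p_j$ lies in the column space of $M$, $\|\boldsymbol p_j\|_*\le2-2^{1-j}$, and $\|\boldsymbol w_j\|_*\le2^{-j}$. This holds for $j=0$ with $\boldsymbol p_0=0$.

Assume it for some $j<J$. Then $\|\boldsymbol z_0\|_*\le2-2^{-j}$. Since $2^{-j}\ge1/r$,
$$\|\boldsymbol\zeta\|_*\le\frac1{4r}+2h\sigma_j\sqrt K\le2^{-j-1}.$$
Take $\boldsymbol p_{j+1}$ and $\boldsymbol w_{j+1}$ to be the first blocks of $(I-F)\boldsymbol z_0$ and $-F\boldsymbol\zeta$. This proves the claim. It follows that $\mathbb E\|\boldsymbol v\|_2^2\le8r+2D_1/r^2\le10D_1/r^2$.

*Error.* The vector $M^\top(\boldsymbol g_j-\boldsymbol g_{j+1})$ is the second block of $SF(\boldsymbol z_0+\boldsymbol\zeta)$. The matrix $SF$ has rank at most $2r$ and norm at most $\tau$, and $\|\boldsymbol z_0+\boldsymbol\zeta\|_*\le2$. So this vector has expected squared norm at most $8r\tau^2$. Summing over the rounds gives $\mathbb E\|M^\top(\boldsymbol g-\boldsymbol v)\|_2^2\le8J^2r\tau^2$.

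*Cost.* Each $\boldsymbol z_t$ is $B^t(\boldsymbol p_j,0)$, of expected squared norm at most $4r$, plus a vector of $*$-norm at most $2^{1-j}$. Since $4^{-j}D_i\ge r$ for $i=1,2$, block $i$ of $\boldsymbol z_t$ has expected squared norm $O(4^{-j}D_i)$. By (5), one iteration costs $O(D+4^{-j}D/\sigma_j^2)=O(D\log r)$ expected pulls. There are $JK=\tilde O(\tau^{-2})$ iterations. ∎

**Lemma 8.** *Let $H=\sum_i\gamma_iH_i$, where the $H_i$ are fixed matrices and the $\gamma_i$ are independent standard complex Gaussians. If $H$ always has rank at most $r$, then*
$$\mathbb E\sum_i\big\|(I+HH^*/\tau^2)^{-1/2}H_i\,(I+H^*H/\tau^2)^{-1/2}\big\|_F^2\le r\tau^2 .$$

*Proof.* Let $\Gamma=(\tau^2I+HH^*)^{-1}$. Gaussian integration by parts states that $\mathbb E[\gamma_i\phi]=\mathbb E[\partial\phi/\partial\bar\gamma_i]$. Since $\partial\Gamma/\partial\bar\gamma_i=-\Gamma HH_i^*\Gamma$,
$$r\ge\mathbb E\operatorname{tr}(H^*\Gamma H)=\sum_i\mathbb E\big[\gamma_i\operatorname{tr}(H^*\Gamma H_i)\big]=\sum_i\mathbb E\operatorname{tr}\big((I-H^*\Gamma H)H_i^*\Gamma H_i\big).$$
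The lemma follows from $I-H^*\Gamma H=(I+H^*H/\tau^2)^{-1}$. ∎

**Lemma 9.** *Let $N\ge7$. With $\tilde O(D/\tau^2)$ expected pulls, the player can find a subspace $\mathbb L$ of dimension at most $4D/r$ with $\mathbb E\operatorname{dist}(\mathcal G,\mathbb L)^2=\tilde O(r\tau^2)$.*

*Proof.* Run Lemma 7 twice, independently, to obtain $\boldsymbol v_1$ and $\boldsymbol v_2$ with a common covariance $\Sigma$. Then $H=H(\boldsymbol v_1+\mathrm i\boldsymbol v_2)$ has the form in Lemma 8, with $H_i=\sqrt2\,H(\Sigma^{1/2}\boldsymbol e_i)$.

Measure the real and imaginary parts of each entry of $H$ with variance $\tau^2/r^2$. By (5), this costs $O(D/\tau^2)$ expected pulls. The result is $H+\Xi$, where $\Xi$ is independent of $H$. The standard spectral norm bound for an $r^2\times r^2$ Gaussian matrix gives $\mathbb E\|\Xi\|_2^4=O(\tau^4)$.

Let $Q$ and $Q'$ project onto the orthogonal complements of the top $r$ left and right singular vectors of $H+\Xi$. Then $\|QH\|_2$ and $\|HQ'\|_2$ are at most $2\|\Xi\|_2$. Consequently $\|Q(I+HH^*/\tau^2)^{1/2}\|_2^2\le1+4\|\Xi\|_2^2/\tau^2$, and likewise on the right. Lemma 8 and independence give
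$$\mathbb E\sum_i\|QH_iQ'\|_F^2\le r\tau^2\,\mathbb E\big(1+4\|\Xi\|_2^2/\tau^2\big)^2=O(r\tau^2).$$

Let $U$ and $U'$ be the real spans of the real and imaginary parts of those left and right singular vectors. Each has dimension at most $2r$. Set
$$\mathbb L=\mathbb R^{D_1}\otimes\big(U\otimes\mathbb R^{r^2}+\mathbb R^{r^2}\otimes U'\big),$$
which has dimension at most $4D/r$. Let $\mathbb E'$ average over an independent copy $(\boldsymbol g',\boldsymbol v')$ of the pair in Lemma 7. Then
$$\operatorname{dist}(\mathcal G,\mathbb L)^2\le\mathbb E'\|QH(\boldsymbol g')Q'\|_F^2\le\sum_i\|QH_iQ'\|_F^2+2\,\mathbb E'\|M^\top(\boldsymbol g'-\boldsymbol v')\|_2^2 .$$
Taking expectations finishes the proof. ∎

Given $T_2\ge D$, put $\tau^2=D/T_2$. For $N\ge7$, use Lemma 9 and then Lemma 6 with $\sigma^2=\tau^2/r$. For $N\le6$, use Lemma 6 on the whole space with $\sigma=\tau$. In either case, $\tilde O(T_2)$ expected pulls give
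$$\mathbb E\|\hat{\mathcal G}-\mathcal G\|_F^2=\tilde O(\Psi^2/T_2).\tag{6}$$

*Proof of Theorem 3.* Write $\lesssim$ for inequalities whose constants depend on $N,d,r,\omega$. By enlarging $C_1$, we may assume that $T$ is large.

*Phase A.* Spend $\lceil T^{2/5}\rceil$ pulls evenly on the one-hot tensors. Let $\tilde{\mathcal X}$ be the entrywise average, and let $\eta=\|\tilde{\mathcal X}-\mathcal X\|_F$. Then $\mathbb E\eta^4\lesssim T^{-4/5}$. Let $U_n$ and $\hat U_n$ hold the top $r$ left singular vectors of $\mathcal M_n(\mathcal X)$ and $\mathcal M_n(\tilde{\mathcal X})$. Since $\|\hat U_{n,\perp}^\top\mathcal M_n(\mathcal X)\|_2\le2\eta$, we have $\|\hat U_{n,\perp}^\top U_n\|_2\le2\eta/\omega$.

As in [1], express $\mathcal X$ in the bases $[\hat U_n,\hat U_{n,\perp}]$. A block has a *tail* in each mode where $\hat U_{n,\perp}$ is used. The block with no tail is $\mathcal G=\mathcal X\times_{n\in[N]}\hat U_n^\top$, which has CP rank at most $r$ and norm at most one. Blocks with at least two tails have norm $\lesssim\eta^2$.

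If $\eta\le\omega/4$, the block whose only tail is in mode $n$ has matricization
$$\hat U_{n,\perp}^\top U_n\,(\hat U_n^\top U_n)^{-1}\mathcal M_n(\mathcal G).$$
Let $W_n$ be the row space of $\mathcal M_n(\tilde{\mathcal X}\times_{l\in[N]}\hat U_l^\top)$, which is known and has dimension at most $r$. Projecting the rows of $\mathcal M_n(\mathcal G)$ onto $W_n$ changes it by at most $\eta$. So the same projection changes the one-tail block by $\lesssim\eta^2$.

Thus $\mathcal X$ is determined, up to an error $\lesssim\eta^2$, by $\mathcal G$ and at most $Ndr$ further coordinates along known orthonormal tensors. When $\eta>\omega/4$, this holds trivially because $\|\mathcal X\|_F\le1$.

*Phase B.* Put $T_2=(\Psi+dr)\sqrt T$. Estimate $\mathcal G$ by (6), and spend $O(T_2)$ pulls evenly on the further coordinates. The combined estimate satisfies
$$\mathbb E\|\hat{\mathcal X}-\mathcal X\|_F^2\le\tilde O\big((\Psi+dr)^2/T_2\big)+C'T^{-4/5},$$
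with $C'$ independent of $T$.

Then play $\hat{\mathcal X}/\|\hat{\mathcal X}\|_F$, or zero if $\hat{\mathcal X}=0$, in all remaining steps. Each such step has regret at most $2\|\hat{\mathcal X}-\mathcal X\|_F^2/\|\mathcal X\|_F\le4\|\hat{\mathcal X}-\mathcal X\|_F^2$. Each exploration pull has regret at most $2$. The total regret is therefore at most twice the number of exploration pulls plus $4T\|\hat{\mathcal X}-\mathcal X\|_F^2$. This bound, evaluated on the untruncated procedure, also covers the case where the horizon ends during exploration. Taking expectations proves the theorem. ∎

## Appendix E. Upper Bound Analysis: Proof of Theorem 4

*Proof.* Let $\mathfrak C_B$ be the class with bounded terms, which is compact. For $\mathcal X'\in\mathfrak C_B$, let $\mathbb L(\mathcal X')$ be spanned by the tensors obtained by replacing one factor of one of its rank-one terms with an arbitrary vector. This space contains $\mathcal X'$ and has dimension at most $Ndr$. We claim that, for a constant $C''$,
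$$\operatorname{dist}(\mathcal X,\mathbb L(\mathcal X'))\le C''\|\mathcal X-\mathcal X'\|_F^2\quad\text{for all }\mathcal X,\mathcal X'\in\mathfrak C_B.\tag{7}$$

Consider the map that sums $r$ nonzero rank-one tensors. Its differential at the decomposition of $\mathcal X'$ has image $\mathbb L(\mathcal X')$. The differential is injective, because in bases extending the factor matrices the $r$ tangent spaces have disjoint supports.

If (7) failed, there would be a sequence of pairs along which $\operatorname{dist}(\mathcal X,\mathbb L(\mathcal X'))/\|\mathcal X-\mathcal X'\|_F^2$ diverges. Along it, $\|\mathcal X-\mathcal X'\|_F\to0$. Since the terms are bounded, along a subsequence both decompositions converge to decompositions of one member of $\mathfrak C_B$. By uniqueness, the two limits agree after reordering. Near this limit the sum map is a smooth embedding, so Taylor's theorem bounds the ratio. This contradiction proves (7).

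Now run Phase A, and let $\mathcal X'$ be a point of $\mathfrak C_B$ nearest to $\tilde{\mathcal X}$. Then $\|\mathcal X'-\mathcal X\|_F\le2\eta$. Measure each element of an orthonormal basis of $\mathbb L(\mathcal X')$ exactly $\lceil\sqrt T\rceil$ times. By (7), the resulting estimate has mean squared error at most $Ndr/\sqrt T+16C''^2\,\mathbb E\eta^4$. Committing as in Appendix D gives the stated bound. ∎

## Appendix F. Discussion and Future Directions

**Small orders.** For $N\in\{4,5,6\}$, Theorems 2 and 3 leave a gap of at most $\sqrt r$, apart from logarithms. The restriction $N\ge7$ enters only through the unfolding used in Lemmas 7 and 9.

**The overhead.** The constant $C_0$ is large, and neither it nor the factor $N^6$ in (2) has been optimized. The exponential lower bound says nothing about ranks that are small compared with this threshold.

**Computation.** The policy of Theorem 3 projects onto tensors of bounded border rank, and is not claimed to be computationally efficient. Whether an efficient policy attains the same rate is left open.
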